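\documentclass[a4paper,10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\tor}[1]{\|#1\|_{\mathbb{T}}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Homotopy Algorithm for the Lasso Problem with Discrete Random Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
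\maketitle

\begin{abstract}
We bound the number of steps of the Lasso homotopy algorithm when the design has independent subgaussian entries that need not have a density, such as random signs. We prove that for $n$ observations of $p\le\exp(n^c)$ variables, with Gaussian response noise and bounded signal-to-noise ratio, the entire regularization path has at most $n\operatorname{polylog}(np)$ kinks with high probability. This is optimal up to the logarithmic factor when $p\ge n$. We also obtain a polynomial bound for a fixed design perturbed by discrete noise of comparable size.
\end{abstract}

\section{Introduction}
Given $n$ observations of $p$ variables, the Lasso \cite{T96} fits a linear model by adding $\lambda$ times the $\ell_1$ norm to the squared error. Its solution is a piecewise affine function of $\lambda$, called the regularization path. The points where the slope changes are called kinks. The homotopy, or LARS-Lasso, algorithm \cite{OPT00,EHJT04} computes the whole path with one step per kink. We ask how many steps it takes when the design is random but discrete, for instance a matrix of random signs.

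In practice the number of kinks is linear in the size of the problem \cite{RZ07}, but Mairal and Yu \cite{MY12} showed that a path can have $(3^p+1)/2$ segments. Donoho and Tsaig \cite{DT08} proved that $k$ steps suffice for a noiseless $k$-sparse signal and a sufficiently incoherent design. Li and Singer \cite{LS18} considered $n\ge p$ and a design of operator norm at most one, perturbed by independent $N(0,\sigma^2/n)$ entries. They obtained $O(n^{1.1}(p/(\delta\sigma))^6)$ kinks with probability $1-\delta$, by cutting the path into short windows and comparing it with paths from which columns have been deleted. Sharma \cite[Appendix J.3]{S26} bounds the expected number of kinks of a Gaussian-perturbed full-rank design by applying a Rice bound to leave-one-column-out crossings. These two arguments use the density of $\ip{x,w}$, where $x$ is a column and $w$ a unit vector. For random signs there is no density, and $\ip{x,w}$ can have atoms of order $n^{-1/2}$ even when all coordinates of $w$ are equal. To our knowledge, no polynomial bound was known for the entire path of a random sign design with $p>n$.

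We prove a nearly linear bound for every subgaussian law of the entries and for up to $\exp(n^c)$ variables. We keep the windows and deleted columns of \cite{LS18,S26}. In place of the density, we show that the Lasso residual has no arithmetic structure, so that a discrete column is anti-concentrated along it at every polynomially small scale. Our notion of structure is a variant of the least common denominator of Rudelson and Vershynin \cite{RV08,RV09}, and one step adapts their net argument; see also Tao and Vu \cite{TV09}. Two further ingredients are needed. The first is a change of variables showing that the projection of a Gaussian vector onto a polyhedron is unlikely to be structured unless it lands on a face of low dimension. The second is a Littlewood--Offord inequality for the hazard rate, which avoids a union bound over active sets.

\section{The problem and the algorithm}
\subsection{The Lasso problem}
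We write $\nm{\cdot}$ for the Euclidean and operator norms. Let $X=[x_1,\dots,x_p]\in\R^{n\times p}$, let $X_A$ be the submatrix of the columns indexed by $A$, and let $m=\min(n,p)$. For $y\in\R^n$ and $\lambda>0$, the Lasso problem is
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^p}\ \tfrac12\nm{y-X\beta}^2+\lambda\nm{\beta}_1 .
\end{equation}
Fix a constant $K\ge1$. Throughout, the data are
\begin{equation}\label{eq:model}
X=\bar X+\Xi,\qquad y=\bar y+\Xi\beta^*+g,
\end{equation}
under the following assumptions.
\begin{itemize}
\item The matrix $\Xi=[\xi_1,\dots,\xi_p]$ has independent entries $\xi_{ij}$. Those of column $j$ have a common law $\nu_j$ with mean $0$, variance $1$ and $\int e^{u^2/K^2}\nu_j(du)\le2$.
\item The noise $g\sim N(0,I_n)$ is independent of $\Xi$.
\item $\bar X$, $\bar y$ and $\beta^*$ are deterministic, with $\nm{\bar X}\le K\sqrt n$, $\nm{\bar y}_\infty\le K$ and $\nm{\beta^*}\le K$.
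\end{itemize}
The main case is $\bar X=0$ and $\bar y=0$, which is the linear model $y=X\beta^*+g$. The vector $\beta^*$ need not be sparse. We denote by $b$ the largest norm of a column of $\bar X$.

\subsection{The homotopy algorithm}
Algorithm~\ref{alg} follows the path as $\lambda$ decreases. It is correct when the active columns are independent and the variables enter or leave one at a time. For a discrete design, these conditions have to be proved.

\begin{algorithm}[t]
\KwData{design $X$, response $y$.}
$\lambda=\infty$, $A=\emptyset$\\
\While{true}{
for $\lambda'<\lambda$, let $\beta_A(\lambda')=(X_A^\top X_A)^{-1}(X_A^\top y-\lambda's_A)$ and $\beta_{A^c}(\lambda')=0$\\
find the largest $\lambda'\in(0,\lambda)$ at which some $j\in A$ has $\beta_j(\lambda')=0$ or some $j\notin A$ has $|\ip{x_j,y-X\beta(\lambda')}|=\lambda'$; stop if there is none\\
remove $j$ from $A$, or add it with $s_j=\sign\ip{x_j,y-X\beta(\lambda')}$\\
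$\lambda=\lambda'$
}
\caption{Homotopy algorithm}\label{alg}
\end{algorithm}

The analysis uses the time $t=1/\lambda$. For $S\subset\{1,\dots,p\}$, let $\theta^S(t)$ be the projection of $ty$ onto
\[
\cC^S=\{\theta\in\R^n:\ |\ip{x_j,\theta}|\le1\text{ for all }j\notin S\}.
\]
We write $\theta(t)$ when $S=\emptyset$, and $\theta^j(t)$, $\cC^j$ when $S=\{j\}$. By duality (see \cite{TT12}), $\beta$ solves \eqref{eq:lasso} if and only if
\begin{equation}\label{eq:kkt}
y-X\beta=\theta(t)/t\qquad\text{and}\qquad \ip{x_j,\theta(t)}=\sign\beta_j\ \text{ whenever }\beta_j\ne0 .
\end{equation}
The vector $\theta^S(t)$ plays the same role for the problem without the columns in $S$. We say that $t$ is \emph{critical for $j$} if $|\ip{x_j,\theta^j(t)}|=1$, and \emph{critical} if this holds for some $j$. Let
\[
\cA(t)=\{j:\ |\ip{x_j,\theta^j(t)}|>1\}.
\]
The following facts hold for every $X$ and $y$.

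\smallskip\noindent
(F1) \emph{If $t'\ge t$, then $\nm{\theta^S(t')-\theta^S(t)}\le(t'/t-1)\nm{\theta^S(t)}$.}
Indeed, the point $\theta^S(t)+\frac{t'}{t}(ty-\theta^S(t))$ projects to $\theta^S(t)$. Its distance to $t'y$ is the right-hand side, and projections are nonexpansive. The same device is used for screening rules in \cite{WWY15}.

\smallskip\noindent
(F2) \emph{Some solution has $\beta_j=0$ if and only if $j\notin\cA(t)$, and then $\theta^j(t)=\theta(t)$. Moreover $|\cA(t)|\le m$.}
The first statement follows from \eqref{eq:kkt} with and without column $j$. A solution of minimal support has independent active columns, since otherwise moving along a null vector preserves \eqref{eq:kkt} until a coordinate vanishes. This support contains $\cA(t)$.

\smallskip\noindent
(F3) \emph{Near a noncritical time, $A=\cA(t)$ is constant, $X_A$ is injective, and $|\ip{x_j,\theta(t)}|<1$ for $j\notin A$. The solution is unique, has support $A$ and is affine in $\lambda$. The function $\theta(t)$ is affine, with slope orthogonal to the columns of $X_A$.}
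By continuity and (F2), every solution near this time has support exactly $A$, with constant signs. This support is minimal, so $X_A$ is injective. Then \eqref{eq:kkt} gives the formula for $\beta_A$ in Algorithm~\ref{alg}.

\smallskip\noindent
(F4) \emph{If there are finitely many critical times, the solution is unique for every $\lambda>0$, and hence continuous.}
Let $\beta$ be a solution at a critical time. Let $A$ and $u$ be the support and the slope of $\theta$ just before that time. By continuity $X\beta$ is in the range of $X_A$, so $0=\ip{X\beta,u}=\sum_{j\notin A}\beta_j\ip{x_j,u}$. If $j\notin A$ and $\beta_j\neq0$, then $\sign(\beta_j)\ip{x_j,\theta(t)}$ reaches $1$ from below, and the corresponding term is positive. Thus $\beta$ is supported in $A$, which determines it.

\section{Anti-concentration property and number of steps}
Let $\tor{z}$ be the distance from $z\in\R$ to $\Z$, and set
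\[
Q=np,\qquad L=\log Q,\qquad h=\lceil n/L^{14}\rceil,\qquad \epsilon=L^{-a},\qquad \eta=Q^{-5}.
\]
We use three notions for a unit vector $w\in\R^n$.
\begin{itemize}
\item $w$ is \emph{spread} if more than $h$ coordinates satisfy $L^{-7}\le\sqrt n\,|w_i|\le L^7$.
\item A number $D\ge\sqrt n/L^8$ is a \emph{resonance} of $w$ if at most $h$ coordinates satisfy $\tor{Dw_i}>\epsilon$.
\item $w$ is \emph{generic} if it is spread and has no resonance $D\le e^{L^2}$.
\end{itemize}

Theorem~\ref{th:generic} says that the direction of the residual is generic. Theorem~\ref{th:main} bounds the number of steps. Two lemmas follow them. Lemma~\ref{lem:hazard}, which uses neither theorem, turns the absence of resonances into anti-concentration. Lemma~\ref{lem:end} handles the end of the path.

We assume $n\ge n_0$ and $p\le\exp(n^c)$. The letter $C$ denotes constants that depend only on $K$. Lemma~\ref{lem:hazard} provides a constant $C_0=C_0(K)$ that does not depend on $a$, and we take $a=C_0+25$. We then take $c=c(K)>0$ small and $n_0=n_0(K)$ large, so that $L$ exceeds each constant and $n$ exceeds each fixed power of $L$ that we need. A quantity is \emph{negligible} if it is at most $Ce^{-L^2}$, and an event is negligible if its probability is.

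Let $\cE$ be the event on which the following hold.
\begin{itemize}
\item[(E1)] $\nm{X_A}\le L\sqrt n$ and $\nm{\Xi_A}\le L\sqrt n$ whenever $|A|\le n$.
\item[(E2)] $\nm{y}_\infty\le L^2$.
\item[(E3)] The distance from $y$ to the range of $X_A$ is at least $\sqrt n/L$ whenever $|A|\le n/L$. If $p\le n/2$, this also holds for $A=\{1,\dots,p\}$.
\end{itemize}
Its complement is negligible. For (E1), we have $\PP(\nm{\Xi_A}>C(\sqrt n+s))\le2e^{-s^2}$ \cite[Theorem 4.4.5]{V18}, and there are at most $e^{nL}$ sets. For (E2), each $y_i$ is subgaussian. For (E3), condition on $X$. A shifted standard Gaussian vector in dimension at least $n/2$ has norm below $\sqrt n/L$ with probability at most $(C/L)^{n/2}$, and there are at most $e^n+1$ sets. On $\cE$ we have
\begin{equation}\label{eq:sizes}
\nm{x_j}\le L\sqrt n\le n,\qquad 1\le\nm{y}\le L^2\sqrt n\le n,\qquad \min(t,1/n)\le\nm{\theta^S(t)}\le t\nm{y}.
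\end{equation}
The last bounds hold because $\cC^S$ contains the ball of radius $1/n$ about the origin.

Since $y$ depends on $x_j$, we need the law of $x_j$ given the $\sigma$-field $\cF_j$ generated by $y$ and the other columns. Let $z=\beta_j^*\xi_j+g$, which is $\cF_j$-measurable. Fix $\tau=C\sqrt{\log L}$ such that $\PP(|z_i|>\tau)\le L^{-15}$, and let $\kappa=\exp(-(1+K)^2\tau^2/2)\ge L^{-C}$. Call a law on $\R^n$ \emph{admissible} if it is a translate of a product $\mu_1\otimes\dots\otimes\mu_n$ such that, for some $j$,
\begin{equation}\label{eq:adm}
\mu_i\ge\kappa\,\nu_j\ \text{ on }[-\tau,\tau]\quad\text{for all but at most $h/2$ indices $i$.}
\end{equation}
The law of $x_j$ is admissible. Given $\cF_j$, the $\xi_{ij}$ are independent, with laws proportional to $e^{-(z_i-\beta_j^*u)^2/2}\nu_j(du)$. The normalizing constants are at most $1$, so the inequality in \eqref{eq:adm} holds whenever $|z_i|\le\tau$. By Chernoff's bound, the conditional law of $x_j$ given $\cF_j$ is admissible outside a negligible event.

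\begin{Theorem}\label{th:generic}
Fix $S$ with $|S|\le2$ and $t\in(0,Q^{25}]$. Outside a negligible event, the vector $w=\theta^S(t)/\nm{\theta^S(t)}$ is generic.
\end{Theorem}

\begin{proof}
We work on $\cE$. Let $r=\theta^S(t)/t$ and $\alpha=1/\nm{\theta^S(t)}$. Then $|\ip{x_j,w}|\le\alpha$ for all $j\notin S$. Let $T$ be the set of $j\notin S$ for which equality holds. We first show that $w$ is spread. We then exclude resonances, using the randomness of $y$ when $|T|\le n-3h$ and that of $X$ otherwise.

\smallskip\noindent\emph{First step: $w$ is spread.}
We claim that if $p>n/2$ then, outside a negligible event, every unit vector $v$ with $\nm{v}_1\le\sqrt n/L^6$ satisfies $|\ip{x_j,v}|\ge1/L$ for at least three indices $j$.

Keeping only the $\lceil n/L^6\rceil$ largest coordinates of $v$ changes it by at most $L^{-3}$ in norm. Hence $v$ is within $2L^{-3}$ of a point $v'$ of a fixed set of at most $e^{n/L}$ vectors of norm at least $1/2$. The Paley--Zygmund inequality gives $\PP(|\ip{x_j,v'}|\ge1/4)\ge1/C$. By Chernoff's bound and a union bound, outside a negligible event every $v'$ has at least $n/C$ such indices among the first $\lceil n/2\rceil$. By (E1), at most $Cn/L^4$ of them have $|\ip{x_j,v-v'}|>1/8$. This proves the claim.

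Let $\beta$ solve the Lasso problem without the columns in $S$. By \eqref{eq:kkt} and (E2),
\[
\nm{r}+\alpha\nm{\beta}_1=\ip{y,w}\le L^2\nm{w}_1 .
\]
We distinguish three cases. If $p\le n/2$, then $\nm{r}\ge\sqrt n/L$ by (E3). If $\alpha\ge1/L$, sort the coordinates of $\beta$ by decreasing magnitude into blocks $A_0,A_1,\dots$ of size $k=\lfloor n/L\rfloor$. Since $\sum_{l\ge1}\nm{\beta_{A_l}}\le\nm{\beta}_1/\sqrt k$, (E1) and (E3) give
\[
\sqrt n/L\le\nm{y-X_{A_0}\beta_{A_0}}\le\nm{r}+L^2\nm{\beta}_1\le L^3(\nm{r}+\alpha\nm{\beta}_1).
\]
In both cases $\nm{w}_1\ge\sqrt n/L^6$. If $p>n/2$ and $\alpha<1/L$, the claim gives the same bound.

The coordinates with $\sqrt n|w_i|\notin[L^{-7},L^7]$ contribute at most $2\sqrt n/L^7$ to $\nm{w}_1$. By the Cauchy--Schwarz inequality, there are at least $n/(4L^{12})>h$ other coordinates. So $w$ is spread.

\smallskip\noindent\emph{Second step: no resonance when $|T|\le n-3h$.}
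Suppose that $D\le e^{L^2}$ is a resonance. By \eqref{eq:sizes}, $D/\nm{r}\in[L^{-10},e^{2L^2}]$. Approximate this number within $\epsilon/n$ by a point $u$ of a fixed grid in that interval, with at most $e^{3L^2}$ points. Then $\tor{ur_i}\le2\epsilon$ for all but $h$ coordinates. Also $|r_i|\le L^9$ for all but $h$ coordinates, since $\nm{r}^2\le L^4n$. Thus all but at most $2h$ coordinates of $r$ lie in
\[
U=\{s\in[-L^9,L^9]:\ \tor{us}\le2\epsilon\},
\]
a set of Lebesgue measure $|U|\le16L^{10}\epsilon$.

Fix $u$ and condition on $X$. Then $y$ is a shifted standard Gaussian vector, and $r=r(y)$ is its projection onto the polyhedron $\cC^S/t$. Near almost every $y$, this map is the projection onto the affine hull of a face \cite{TT12}. Its Jacobian $\Pi$ is the orthogonal projector onto $\ker X_T^\top$, which has rank at least $n-|T|$.

Let $G=\{i:r_i\in U\}$. If $|T|\le n-3h$ and $|G|\ge n-2h$, the range of $\Pi$ meets $\R^G$ in dimension at least $h$. The positive semidefinite matrix $\Pi_{GG}$ then has $h$ eigenvalues equal to $1$, so its principal minors of order $h$ sum to at least $1$. The probability of this event is therefore at most
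\begin{equation}\label{eq:minors}
\sum_{|I|=h}\EE\big[\det(\Pi_{II})\,\one\{r_I\in U^I\}\,\big|\,X\big].
\end{equation}

Fix $I$ and the coordinates of $y$ outside $I$. The piecewise affine map $y_I\mapsto r_I$ is injective on the set where $\Pi$ is defined and $\det\Pi_{II}>0$. Indeed, suppose that $y-y'$ is supported in $I$ and $r_I(y)=r_I(y')$. The inequality
\[
\nm{r(y)-r(y')}^2\le\ip{r(y)-r(y'),y-y'},
\]
valid for every convex projection, gives $r(y)=r(y')$. The fibers of a projection are convex, so $\Pi(y-y')=0$, and hence $y=y'$.

The density of $y_I$ is at most $1$. By a change of variables, each term of \eqref{eq:minors} is at most $|U|^h$. The sum is at most
\[
\binom nh|U|^h\le(16eL^{24}\epsilon)^h\le e^{-h}.
\]
This is still negligible after the union bound over $u$.

\smallskip\noindent\emph{Third step: no resonance when $|T|>n-3h$.}
The resonances of a vector form a closed set. For each $R=2^l\sqrt n/L^8\le e^{L^2}$ with $l\ge0$ an integer, let $V_R$ be the set of spread unit vectors whose least resonance lies in $[R,2R)$. Put $\rho=4\epsilon\sqrt n/R$, so that $e^{-L^2}\le\rho\le4L^8\epsilon$.

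We first build a net. Let $v\in V_R$ have least resonance $D$. Then $Dv$ is within $\epsilon\sqrt n$ of a vector $\zeta$ of norm at most $3R$, with $n-h$ coordinates in $\Z$ and $h$ coordinates in $\epsilon\Z$. In particular $\nm{v-\zeta/\nm{\zeta}}\le\rho/2$. The number of such $\zeta$ is at most
\[
\binom nh\Big(\frac{7R}{\epsilon}\Big)^h\Big(C+\frac{CR}{\sqrt n}\Big)^n\le\Big(\frac{CL^8R}{\sqrt n}\Big)^n\le\Big(\frac{L^9\epsilon}{\rho}\Big)^n .
\]
Choosing one $v$ for each $\zeta$ that occurs gives a deterministic $\rho$-net of $V_R$, contained in $V_R$, of at most this size.

Suppose that $w\in V_R$ and $|T|>n-3h$. Then $\alpha\le n$. Choose $w'$ in the net and $\alpha'\in\rho\Z\cap[0,n]$ within $\rho$ of $w$ and $\alpha$. By (E1), fewer than $h$ columns have $|\ip{x_j,w-w'}|>L^9\rho$. With $\delta=2L^9\rho$, it follows that
\begin{itemize}
\item[(i)] at most $h+2$ columns satisfy $|\ip{x_j,w'}|>\alpha'+\delta$;
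\item[(ii)] at least $k=n-4h$ columns satisfy $\big||\ip{x_j,w'}|-\alpha'\big|\le\delta$.
\end{itemize}

Now fix $(w',\alpha')$, and let $q_1$ and $q_2$ be the expected numbers of columns satisfying the inequalities in (i) and (ii). We have $e^{-L^2}\le\delta\le L^{-C_0}$ and $L/\delta<R$. Lemma~\ref{lem:hazard}, applied to the unconditional law of each column, gives
\[
q_2\le L^{C_0}\delta\,q_1+2pe^{-L^3}.
\]
The columns are independent. If $q_1\ge nL^3$, Chernoff's bound shows that (i) has probability at most $e^{-nL^3/8}$. Otherwise $q_2\le3nL^{C_0+12}\rho$, and (ii) has probability at most
\[
\frac{q_2^k}{k!}\le(L^{C_0+13}\rho)^n\rho^{-4h}\le(eL^{C_0+13}\rho)^n .
\]
There are at most $e^{2L^2}$ pairs $(R,\alpha')$, and each net has at most $(L^9\epsilon/\rho)^n\le e^{nL^2}$ points. The total probability is at most
\[
e^{2L^2}\Big(e^{nL^2-nL^3/8}+(eL^{C_0+22}\epsilon)^n\Big),
\]
which is negligible because $a=C_0+25$.
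\end{proof}

Theorem~\ref{th:generic} gives the property that replaces the density. For $j\in S$ and $|S|\le2$, define the event
\[
W_j^S(t,\delta)=\Big\{\ \big||\ip{x_j,\theta^S(t)}|-1\big|\le\delta\nm{\theta^S(t)}\ \Big\},
\]
and write $W_j$ when $S=\{j\}$. The vector $\theta^S(t)$ is $\cF_j$-measurable. Outside a negligible $\cF_j$-measurable event, its direction is generic and the conditional law of $x_j$ is admissible. For $t\le Q^{25}$ and $\eta\le\delta\le1/Q$, Lemma~\ref{lem:hazard} therefore gives
\begin{equation}\label{eq:key}
\PP\big(W_j^S(t,\delta)\,\big|\,\cF_j\big)\le L^{C_0}\delta\;\PP\big(|\ip{x_j,\theta^S(t)}|>1\,\big|\,\cF_j\big)+\omega,
\end{equation}
where $\omega\ge0$ is a random variable of negligible mean.

\begin{Theorem}\label{th:main}
For every $K$ there are $c,C,n_0>0$ such that the following holds in the model \eqref{eq:model} whenever $n\ge n_0$ and $p\le\exp(n^c)$. There is an event $\cG$ of probability at least $1-1/(np)$ on which the Lasso solution is unique for all $\lambda>0$, the variables enter or leave one at a time, and Algorithm~\ref{alg} computes the entire path. The number $N$ of kinks satisfies $N\ge m$ on $\cG$, and
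\[
\EE[N\one_\cG]\le\big(\sqrt{nm}+bm\big)\log^C(np).
\]
In particular, if $\bar X=0$, then $\EE[N\one_\cG]\le n\log^C(np)$.
\end{Theorem}

\begin{proof}
We cut the path into windows so short that $\theta^j$ is affine on any window containing a critical time for $j$. The critical times can then be counted from the endpoints.

Let $t_k=Q^{-2}(1+\eta)^k$, and let $k_*\le CL/\eta$ be the first index with $t_{k_*}\ge Q^{24}$. The windows are $I_k=[t_k,t_{k+1}]$ for $0\le k<k_*$. On $\cE$, no time $t\le t_0$ is critical, by \eqref{eq:sizes}. By Lemma~\ref{lem:end}, with probability $1-O(Q^{-2})$ the matrix $X$ has rank $m$ and no time $t\ge Q^{24}$ is critical. We include these events in $\cG$.

\smallskip\noindent\emph{First step: the critical times are simple.}
Suppose that $I_k$ contains a critical time for $j$. Suppose that it also contains a time that is critical for some $i\ne j$ in the problem without column $j$. By (F1) and \eqref{eq:sizes}, both $W_j(t_k,n\eta)$ and $W_i^{\{i,j\}}(t_k,n\eta)$ occur. The second event is $\cF_j$-measurable. Applying \eqref{eq:key} first to $j$ and then to $i$, we bound the probability of their intersection by $(L^{C_0}n\eta)^2$ plus a negligible term. Since
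\[
p^2k_*(L^{C_0}n\eta)^2\le CL^{2C_0+1}Q^2\eta\le Q^{-2},
\]
we may require on $\cG$ that this happens for no $i,j,k$. Applying (F3) without column $j$, we obtain on $\cG$:
\begin{equation}\label{eq:affine}
\text{if $I_k$ contains a critical time for $j$, then $\theta^j$ is affine on a neighborhood of $I_k$.}
\end{equation}

On such a window, $\ip{x_j,\theta^j(t)}$ is not constant. Otherwise, consider the maximal interval containing $I_k$ on which it equals that constant, $1$ or $-1$. Its left endpoint exceeds $t_0$ and is critical for $j$, so \eqref{eq:affine} extends the interval further, a contradiction. Each window therefore contains at most two critical times for $j$, and at each of them $j$ enters or leaves $\cA(t)$. By (F4), the solution is unique for all $\lambda$.

If a time were critical for two indices $i$ and $j$, then (F2) and uniqueness would give $\beta_i=\beta_j=0$ and $|\ip{x_i,\theta}|=1$. Hence $\theta^{\{i,j\}}=\theta$ there, and this time would be critical for $i$ in the problem without column $j$. We have excluded this. Thus the kinks are exactly the critical times, a single variable changes at each, and Algorithm~\ref{alg} is correct.

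As $\lambda\to0$, the fit $X\beta$ tends to the projection of $y$ onto the range of $X$. Almost surely, when $X$ has rank $m$, this projection is not in the span of fewer than $m$ columns. So we may also require that $N\ge m$ on $\cG$.

\smallskip\noindent\emph{Second step: the increments are small.}
Let $v=\theta^j(t_{k+1})-\theta^j(t_k)$, which is a function of $y$ and the columns other than $x_j$. Let $\widetilde\PP$ be the law of $(X,y)$ when $\beta_j^*$ is replaced by $0$. Under $\widetilde\PP$, the vectors $v$ and $\xi_j$ are independent, so
\[
\widetilde\PP(|\ip{\xi_j,v}|>s\nm{v})\le2e^{-s^2/C}.
\]
The likelihood ratio $\Lambda=d\PP/d\widetilde\PP$ satisfies $\widetilde\EE[\Lambda^2\mid X]=\exp(|\beta_j^*|^2\nm{\xi_j}^2)$. By the Cauchy--Schwarz inequality,
\[
\PP\big(|\ip{\xi_j,v}|>s\nm{v},\ \nm{\xi_j}\le L\sqrt n\big)\le2\exp\big(nL^2|\beta_j^*|^2/2-s^2/C\big).
\]
This is negligible for $s=L^2(1+\sqrt n|\beta_j^*|)$. Using (F1) and a union bound, we may require on $\cG$ that, for all $j$ and $k$,
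\begin{equation}\label{eq:incr}
|\ip{x_j,\theta^j(t_{k+1})-\theta^j(t_k)}|\le\delta_j\nm{\theta^j(t_k)},\qquad \delta_j=\eta\big(b+L^2+L^2\sqrt n|\beta_j^*|\big).
\end{equation}
Note that $\eta\le\delta_j\le n\eta$. This completes the definition of $\cG$, and $\PP(\cG^c)\le CQ^{-2}\le1/Q$.

\smallskip\noindent\emph{Third step: the count.}
By \eqref{eq:affine} and \eqref{eq:incr}, a critical time for $j$ in $I_k$ implies $W_j(t_k,\delta_j)$ on $\cG$. Hence \eqref{eq:key} gives
\[
\EE[N\one_\cG]\le2\sum_{k<k_*}\sum_{j=1}^p\PP\big(W_j(t_k,\delta_j)\big)\le1+2L^{C_0}\sum_{k<k_*}\EE\sum_{j\in\cA(t_k)}\delta_j .
\]
By (F2), $|\cA(t_k)|\le m$, and so $\sum_{j\in\cA(t_k)}|\beta_j^*|\le K\sqrt m$. Since $k_*\eta\le CL$, the right-hand side is at most $(\sqrt{nm}+bm)L^{C_0+4}$.
\end{proof}

For the linear model with $p\ge n$, Markov's inequality gives $n\le N\le s\,n\log^C(np)$ with probability at least $1-1/s-1/(np)$. A step of Algorithm~\ref{alg} takes $O(np)$ arithmetic operations with the usual Cholesky updates. The whole path thus costs $n^2p$ operations up to logarithms, the classical cost of one least squares solve. For $\bar X\ne0$, a rescaling gives the design model of \cite{LS18} with constant $\sigma$, and the bound is $m\sqrt n\log^C(np)$ for any subgaussian perturbation. Unlike \cite{LS18}, we need noise in the response, and we do not track the dependence on $\sigma$. We do not claim that the bound is sharp when $p\ll n$, and our proof does not cover discrete response noise or an unbounded signal-to-noise ratio.

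It remains to prove the two lemmas. The first is a small-ball bound multiplied by a tail probability. This factor is what replaced $p$ by $n$ or $m$ in the last step of each theorem.

\begin{Lemma}\label{lem:hazard}
There is $C_0=C_0(K)$ such that the following holds for every fixed $a$, once $c$ is small enough and $n_0$ large enough. Let $x$ have an admissible law, let $e^{-L^2}\le\delta\le L^{-C_0}$, and let $w$ be a spread unit vector with no resonance $D\le L/\delta$. Then, for every $\alpha\ge0$,
\[
\PP\big(\big||\ip{x,w}|-\alpha\big|\le\delta\big)\le L^{C_0}\delta\;\PP\big(|\ip{x,w}|>\alpha+\delta\big)+2e^{-L^3}.
\]
\end{Lemma}

\begin{proof}
We first split $\ip{x,w}$ into many anti-concentrated blocks, by a Fourier estimate as in \cite{RV09}. Write $x(i)$ for the coordinates of $x$, and let
\[
\phi_i(D)=\big|\EE e^{2\pi\mathrm{i}Dw_ix(i)}\big|,\qquad \Psi(D)=\sum_{i=1}^n(1-\phi_i(D)).
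\]
Let $G$ be the set of indices satisfying the inequality in \eqref{eq:adm}. From $1-\phi_i\ge(1-\phi_i^2)/2$ and $1-\cos2\pi s\ge8\tor{s}^2$ we get
\[
\Psi(D)\ge4\kappa^2\iint_{[-\tau,\tau]^2}\sum_{i\in G}\tor{D(u-u')w_i}^2\,\nu_j(du)\,\nu_j(du').
\]
By the Paley--Zygmund inequality, and since $\tau$ is large, the pairs in $[-\tau,\tau]^2$ with $|u-u'|\ge1$ have mass at least $1/C$. For such a pair and $0<D\le1/\delta$, the number $D'=D|u-u'|$ lies in $[D,L/\delta]$. If $D'<\sqrt n/L^8$, then more than $h$ coordinates have $\tor{D'w_i}=|D'w_i|\ge D/(L^7\sqrt n)$, because $w$ is spread. Otherwise more than $h$ coordinates have $\tor{D'w_i}>\epsilon$, because $D'$ is not a resonance. In both cases at least $h/2$ of them are in $G$. Therefore
\begin{equation}\label{eq:psi}
\Psi(D)\ge L^{-C}\min(D^2,\epsilon^2n)\qquad\text{for }0\le D\le1/\delta,
\end{equation}
with $C$ independent of $a$.

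Let $B=\lceil8L^3\rceil$, and assign the coordinates independently and uniformly to $2B$ blocks $J_1,\dots,J_{2B}$. For a given partition, let $Y_l=\sum_{i\in J_l}w_ix(i)$ and $q_l=\sup_s\PP(|Y_l-s|\le\delta)$. Esseen's inequality \cite{E66} states that
\[
q_l\le C\delta\int_0^{1/\delta}\prod_{i\in J_l}\phi_i(D)\,dD .
\]
The mean of the integrand over the partition is $\prod_i\big(1-\frac{1-\phi_i(D)}{2B}\big)\le e^{-\Psi(D)/(2B)}$. By \eqref{eq:psi}, the mean of $q_l$ is at most
\[
C\delta\big(L^{C}+\delta^{-1}\exp(-\epsilon^2nL^{-C})\big)\le L^{C_1}\delta .
\]
Here $C_1$ depends only on $K$, because the second term in the parentheses is at most $1$ once $c$ is small and $n_0$ large. Hence there is a partition in which $B$ blocks, say the first $B$, have $q_l\le q:=2L^{C_1}\delta$. Fix it, and take $C_0=C_1+1$. Then $16q\le L^{C_0}\delta\le1$.

We now compare the small ball with the tail. Let $Y=\ip{x,w}$ and $I=[\alpha-\delta,\alpha+\delta]$, and let $M_l$ be a median of $Y_l$. By Hoeffding's inequality, at least $B/4$ of the indices $l\le B$ have $Y_l\le M_l$, except with probability $e^{-B/8}$. Thus
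\[
\PP(Y\in I)\le e^{-L^3}+\frac4B\sum_{l\le B}\PP(Y\in I,\ Y_l\le M_l).
\]
The event $H_l=\{Y-Y_l+M_l\ge\alpha-\delta\}$ depends only on the coordinates outside $J_l$, and it contains $\{Y\in I,\ Y_l\le M_l\}$. Conditioning on those coordinates gives
\[
\PP(Y\in I,\ Y_l\le M_l)\le q\,\PP(H_l).
\]
On the other hand,
\[
\PP(Y>\alpha+\delta)\ge\PP(H_l)\,\PP(Y_l>M_l+2\delta)\ge\big(\tfrac12-q\big)\PP(H_l)\ge\tfrac14\PP(H_l).
\]
So $\PP(Y\in I)\le16q\,\PP(Y>\alpha+\delta)+e^{-L^3}$. Adding the same inequality for $-Y$ proves the lemma.
\end{proof}

The second lemma shows that the path has no kink at very small $\lambda$. It uses \eqref{eq:key}, but not Theorem~\ref{th:main}.

\begin{Lemma}\label{lem:end}
With probability at least $1-CQ^{-2}$, the matrix $X$ has rank $m$ and no time $t\ge Q^{24}$ is critical.
\end{Lemma}

\begin{proof}
We use the following theorem of Livshyts, Tikhomirov and Vershynin \cite{LTV21}. Let $Z$ be an $n\times n$ matrix with independent entries such that $\sum_{i,j}\EE Z_{ij}^2\le K'n^2$ and $\sup_u\PP(|Z_{ij}-u|<1)\le\gamma<1$. Then its least singular value satisfies
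\[
\PP\big(s_{\min}(Z)\le s/\sqrt n\big)\le C's+2e^{-n/C'},\qquad C'=C'(K',\gamma).
\]
By the Paley--Zygmund inequality, this applies to $2X_A$ for any fixed $A$ with $|A|=n$. If $p<n$, it applies after completing $X$ with independent columns of random signs. As before, we discard the complement of $\cE$.

Suppose first that $p\le n$. Then $s_{\min}(X)\ge Q^{-4}$ with probability $1-O(Q^{-3})$. By \eqref{eq:kkt}, the Lasso solution is within $\lambda\sqrt p\,Q^8\le\lambda Q^9$ of the least squares solution. Given $X$, the $j$th coordinate of the latter is Gaussian with standard deviation at least $1/\nm{x_j}\ge1/n$. All these coordinates exceed $Q^{-4}$ in absolute value, except with probability $Q^{-3}$. For $\lambda\le Q^{-24}$ the Lasso solution then has no zero coordinate, so by (F2) no such time is critical.

Suppose now that $p>n$. With probability $1-O(Q^{-3})$, for every $j$ some $n$ columns other than $x_j$ form a matrix with least singular value at least $Q^{-4}$. Each $\cC^j$ then lies in the ball of radius $Q^5$. Condition on such an $X$, fix $j$, and let $H$ be the support function of $\cC^j$. It is convex and $Q^5$-Lipschitz.

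We use the fact that a convex function is nearly affine near a random point, as in \cite{LSV18}. Let $s=Q^{-18}$, let $e_1,\dots,e_n$ be the standard basis, and set
\[
\Delta=\sum_{i=1}^n\big(H(y+se_i)+H(y-se_i)-2H(y)\big)\ge0 .
\]
The convolution of $H$ with the standard Gaussian density has second partial derivatives at most $Q^5$. Hence $\EE[\Delta\mid X]\le s^2Q^6$. By Markov's inequality, $\Delta\le s^2Q^9$ for every $j$, except with probability $Q^{-2}$.

Fix $\theta_0\in\partial H(y)$. The function $v\mapsto H(y+v)-H(y)-\ip{\theta_0,v}$ is convex and nonnegative. It is at most $\Delta$ at the points $\pm se_i$, and hence on the ball of radius $s/\sqrt n$. Its subgradients on the ball of radius $s/(2\sqrt n)$ therefore have norm at most $2\sqrt n\,\Delta/s\le Q^{-8}$.

By the definition of the projection, $\theta^j(t)\in\partial H(y-\theta^j(t)/t)$. For $t\ge Q^{24}$ we have $\nm{\theta^j(t)/t}\le Q^{-19}\le s/(2\sqrt n)$, and so
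\[
\nm{\theta^j(t)-\theta^j(Q^{24})}\le2Q^{-8}.
\]
By \eqref{eq:sizes}, a critical time $t\ge Q^{24}$ for $j$ then implies $W_j(Q^{24},\eta)$. By \eqref{eq:key}, the union of these events over $j$ has probability at most $pL^{C_0}\eta+Cpe^{-L^2}\le Q^{-2}$.
\end{proof}

\end{document}
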